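\documentclass[10pt,english,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\vect{s}}
\newcommand{\vw}{\vect{w}}
\newcommand{\vX}{\vect{X}}
\newcommand{\vY}{\vect{Y}}
\newcommand{\vV}{\vect{V}}
\newcommand{\vW}{\vect{W}}
\newcommand{\vZ}{\vect{Z}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\begin{document}
\title{Stochastic Codes for Oblivious AVCs with Quadratic Constraints:
A Short Proof of the Capacity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
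We consider the Arbitrarily Varying Channel (AVC) with a transmitter of
power $P$, a jammer of power $\Lambda$, and Gaussian noise of variance
$\sigma^2$. The jammer knows the code and the message, but not the
codeword. The encoder may randomize privately, and there is no common
randomness. A theorem of Haddadpour, Jafari Siavoshani, Bakshi and Jaggi
states that the capacity under the {\it maximum probability of error}
criterion is $\frac12\log(1+\frac{P}{\Lambda+\sigma^2})$ if $P>\Lambda$,
and zero otherwise.

We give a short, self-contained proof. Achievability follows from one
union bound over lists of constant size, the inequalities of Chebyshev
and Cauchy--Schwarz, and expurgation. No martingale lemma or doubly
exponential estimate is needed. The argument also shows that, for
$P>\Lambda$ and a fixed rate below capacity, any fixed positive error
probability is attained at all large block-lengths with a {\it constant}
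number of private random bits.
\end{abstract}

\section{Introduction}\label{sec:intro}

Alice has a report for Bob, and $n$ uses of a Gaussian channel with noise
variance $\sigma^2$ in which to deliver it. Harry wants to stop her. She
may spend energy $nP$ and he may spend $n\Lambda$.\footnote{The budgets
apply to every transmission, not just on average. The characters are
borrowed from~\cite{HJBJ}.} Harry has read the report and owns a copy of
the codebook. Alice's one advantage is that the codebook offers $T$
codewords for each message, and Harry must commit to his signal without
learning which of them she picks.

If $P\le\Lambda$ this advantage is worthless, since Harry can pose as a
second Alice with a different report. If $P>\Lambda$, the main theorem of
Haddadpour \emph{et al.}~\cite{HJBJ} says that Harry costs her no more
rate than extra Gaussian noise of variance $\Lambda$ would.

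Our proof rests on the following picture. Whatever signal Harry chooses,
only a bounded number of wrong codewords come near {\it any} of the $T$
possible channel outputs, and the bound does not grow with $T$. Alice's
$T$ codewords are nearly orthogonal, so each of these wrong codewords is
correlated with only a bounded number of them. A wrong codeword
uncorrelated with the one Alice sent has only Harry's signal to support
it, and so it loses when $\Lambda<P$. Harry therefore spoils a bounded
number of Alice's $T$ choices.

\subsection{Relationship with prior work}

AVCs go back to Blackwell, Breiman and Thomasian~\cite{BBT};
see~\cite{LN,DJLSZ} for surveys. Under quadratic constraints, Hughes and
Narayan~\cite{HN} found the capacity with common randomness, and Sarwate
and Gastpar~\cite{SG} showed that $O(\log n)$ shared bits suffice.
Csisz\'ar and Narayan~\cite{CN} found the capacity of deterministic codes
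under the average error criterion. The following arguments, none of which
uses common randomness, are the closest to ours that we know of (see also
Table~\ref{tab:compare}).

\begin{itemize}
\item \underline{\it Concentration of the error probability:}
The proofs in~\cite{CN,HJBJ} use a martingale-type lemma to argue that a
random codebook is bad for a fixed jamming vector with doubly
exponentially small probability. We keep the random codebook and the
decoder of~\cite{HJBJ}, as well as the idea of quantizing the jamming
vector, but use none of its lemmas.\footnote{The achievability argument
in the January 2013 arXiv version of~\cite{HJBJ} needs a further step: it
never invokes $P>\Lambda$, without which its conclusion is false. In the
proof of its Lemma~1 the summands are treated as functions of the sent
message's codewords alone, although they all depend on the same competing
codewords. In our proof the hypothesis enters at~\eqref{eq:inlist}.}
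Kosut and Kliewer~\cite{KK} give a streamlined argument of this kind for
finite state sets and average error. It applies a Chernoff bound for
dependent variables three times.

\item \underline{\it Double list decoding:}
Dey, Jaggi and Langberg~\cite{DJL} first bound the number of wrong
codewords in a union of decoding balls, and then the number of candidate
transmissions that each of them can confuse. Zhang \emph{et
al.}~\cite{ZVJS} carry this over to myopic jammers with quadratic
constraints. {\it This two-stage count is theirs}, and it is the closest
precedent for our proof. In those works the candidate set is
exponentially large, and each stage is a probabilistic list-decoding
argument with lists of polynomial size.

\item \underline{\it List decoding and authentication:}
For binary additive errors, Guruswami and Smith~\cite{GS} give a short
proof from linear list-decodable codes and algebraic manipulation
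detection codes. It depends on linearity over a finite field.
\end{itemize}

Three choices shorten the argument here. First, we attach a separate
noise vector to each of Alice's $T$ choices, which turns the error
probability into a count. Second, the second stage of that count becomes
one deterministic inequality, valid for all jamming vectors at once. The
same inequality controls the correlation of the jamming vector with the
codeword and with the noise. Third, we bound the expected {\it
worst-case} error of a single message and then expurgate. There is no
union bound over the sent message, so our good events need only have
probability tending to one.

The individual tools are classical. The union bound for lists of constant
size is as in~\cite{Elias}, the sum-of-vectors estimate is the one behind
the Johnson bound, and the scaling of the channel output is the usual
MMSE scaling (see, e.g.,~\cite{EZ}). The converse is the standard
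one~\cite{BBT,CN,HJBJ} and is included for completeness.

\begin{table*}
\centering
\begin{tabular}{|l|l|l|}
\hline
 & \textbf{Setting} & \textbf{Main tools for achievability}\\
\hline
\cite{CN} & Quadratic constraints, average error &
Martingale-type lemma, counting codewords by their correlations\\
\hline
\cite{HJBJ} & Quadratic constraints, maximum error &
Martingale-type lemma, Gaussian and chi-squared tail bounds\\
\hline
\cite{KK} & Finite state set, average error &
Three Chernoff bounds, with a truncation\\
\hline
\cite{DJL,ZVJS} & Myopic jammer, average error &
Two list-decoding arguments over an exponential candidate set\\
\hline
\cite{GS} & Binary additive errors, maximum error &
Linear list-decodable codes and authentication\\
\hline
Here & As in \cite{HJBJ} &
One list of constant size, Chebyshev, Cauchy--Schwarz\\
\hline
\end{tabular}
\caption{Achievability arguments without common randomness.}
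\label{tab:compare}
\end{table*}

\section{Notation and Problem Statement}\label{sec:problem}

\subsection{Notation}
Vectors are in bold, and random vectors are capitalized. Sets and events
are calligraphic, and $\bar{\set{A}}$ is the complement of $\set{A}$. The
closed Euclidean ball in $\mathbb{R}^n$ with center $\vect{c}$ and radius
$a$ is $\set{B}_n(\vect{c},a)$. Logarithms are natural.

\subsection{Problem Statement}
Fix $P>0$ and $\Lambda,\sigma^2\ge0$ with $\Lambda+\sigma^2>0$. Over a
block of length $n$ the channel output is
\[
\vY=\vect{x}+\vs+\vV,\qquad \vV\sim N(0,\sigma^2I_n).
\]
The input must satisfy $\|\vect{x}\|^2\le nP$. A jamming vector $\vs$ is
{\it admissible} if $\|\vs\|^2\le n\Lambda$, and every supremum over
$\vs$ below is over admissible vectors.

A {\it stochastic code} $(\Psi,\phi)$ assigns to each message
$i\in\{1,\dots,M\}$ a random input $\Psi(i)\in\set{B}_n(0,\sqrt{nP})$,
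independent of $\vV$. Its decoder is a fixed measurable map
$\phi:\mathbb{R}^n\to\{0,1,\dots,M\}$. Put
\begin{align*}
e(\vs,i)&=\Pr[\phi(\Psi(i)+\vs+\vV)\ne i],\\
e_{\max}(\vs)&=\max_i e(\vs,i).
\end{align*}

\begin{definition}
A rate $R\ge0$ is \emph{achievable} if for all large $n$ there are
stochastic codes with $M\ge e^{nR}$ such that
$\sup_{\vs}e_{\max}(\vs)\to0$ as $n\to\infty$. The \emph{capacity} $C$ is
the supremum of the achievable rates.
\end{definition}

\section{Main Results}\label{sec:results}
Our contribution is a new proof of the following theorem. Write
\[
C_0=\frac12\log\Big(1+\frac{P}{\Lambda+\sigma^2}\Big).
\]

\begin{theorem}[{\cite[Theorem~1]{HJBJ}}]\label{thm:main}
For stochastic codes under the maximum probability of error criterion,
the channel of Section~\ref{sec:problem} has capacity
\[
C=\begin{cases}C_0&\text{if }P>\Lambda,\\
0&\text{if }P\le\Lambda.\end{cases}
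\]
\end{theorem}

\begin{remark}
The proof allows $\sigma^2=0$, so it also covers the noiseless
case~\cite[Corollary~1]{HJBJ}.
\end{remark}

The proof gives the following quantitative form.

\begin{corollary}\label{cor:quant}
Let $P>\Lambda$ and $0<R<C_0$. There are $K',c,n_0>0$, depending only on
$P,\Lambda,\sigma^2,R$, with this property. For all integers $n\ge n_0$
and $1\le T\le e^{cn}$ there is a stochastic code with
$\lceil e^{nR}\rceil$ messages, whose encoder chooses uniformly among $T$
codewords per message, such that
\[
\sup_{\vs}e_{\max}(\vs)\le K'/T.
\]
\end{corollary}

Under these hypotheses, $\log_2(1/\delta)+O(1)$ private random bits thus
give any fixed error probability $\delta\in(0,1)$ at all large
block-lengths. At the other extreme, $T=\lfloor e^{cn}\rfloor$ gives an
exponentially small error probability.

\section{Proof of Main Results}\label{sec:proof}
We prove achievability in Section~\ref{sec:ach} and the converse in
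Section~\ref{sec:conv}. We use two standard volume estimates. Their short
proofs are in the appendix, as is the proof of Corollary~\ref{cor:quant}.

\begin{fact}\label{fact:cap}
A uniformly random unit vector in $\mathbb{R}^n$ lies in a given ball of
radius $a$ with probability at most $(a+1/n)^n$.
\end{fact}

\begin{fact}\label{fact:net}
For $0<\eps\le1$ there is a set of at most $(3/\eps)^n$ points (a
\emph{net}) such that every point of $\set{B}_n(0,1)$ is within distance
$\eps$ of one of them.
\end{fact}

\subsection{Achievability proof of Theorem~\ref{thm:main}}\label{sec:ach}
Let $P>\Lambda$ and $0<R<C_0$. Divide all vectors by $\sqrt{nP}$. Inputs
now lie in the unit ball, admissibility means $\|\vs\|\le\rho$, and
$\vV\sim N(0,\frac{\nu}{n}I_n)$, where $\rho=\sqrt{\Lambda/P}<1$ and
$\nu=\sigma^2/P$. Put
\[
\alpha=\frac{1}{1+\rho^2+\nu}<1,\qquad r=\sqrt{1-\alpha+11\eps}.
\]
Since $\sqrt{1-\alpha}=e^{-C_0}$, we can fix $\eps>0$ so small that
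\begin{equation}\label{eq:eps}
\rho+4\eps<1\quad\text{and}\quad\theta\triangleq e^R(r+2\eps)<1.
\end{equation}
Then fix a positive integer $L$ with $\theta^L\le\eps/6$. These constants
depend on neither $n$ nor $T$.

\emph{The code.} Let $M=\lceil e^{nR}\rceil$. Fill a table with $2M$ rows
and $T$ columns with independent uniformly random unit vectors. To send
message $i$, Alice transmits a uniformly chosen entry of row $i$. Bob
outputs the row of a codeword nearest to the channel output, that is, of
one having the largest inner product with it. He breaks ties by a fixed
rule.

For a given table, let $\bar e(\vs,i)$ be the probability that, when $i$
is sent, some codeword outside row $i$ is at least as near to the output
as the transmitted one. Then $e(\vs,i)\le\bar e(\vs,i)$, and deleting
other rows cannot increase $\bar e(\vs,i)$.

\emph{From probability to counting.} Fix $i$. Let $\vX_1,\dots,\vX_T$ be
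the entries of row $i$, and let $\vW_1,\dots,\vW_m$ be all the other
codewords, so that $m\le4Te^{nR}$. Draw independent copies
$\vV_1,\dots,\vV_T$ of the noise, independently of the table, and set
\[
\vY_t(\vs)=\vX_t+\vV_t+\vs.
\]
Say that $t$ {\it fails} under $\vs$ if
$\ip{\vW_j}{\vY_t(\vs)}\ge\ip{\vX_t}{\vY_t(\vs)}$ for some $j$, and let
$F(\vs)$ be the number of failing indices. Given the table,
$\bar e(\vs,i)$ is the mean of $F(\vs)/T$ over the noise vectors.
Hence\footnote{The suprema are measurable. Failure is a closed condition,
so $F$ and (by Fatou's lemma) $\bar e$ are upper semicontinuous jointly
in all their vector arguments, and $\vs$ ranges over a compact set.}
\begin{equation}\label{eq:count}
\Ex\Big[\sup_{\vs}\bar e(\vs,i)\Big]\le
\frac1T\,\Ex\Big[\sup_{\vs}F(\vs)\Big].
\end{equation}
To bound $F(\vs)$, collect the wrong codewords that are near any of the
$T$ scaled outputs:
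\[
\set{L}(\vs)=\{j:\|\vW_j-\alpha\vY_t(\vs)\|\le r\text{ for some }t\}.
\]

\begin{lemma}[Short Lists]\label{lem:list}
Let $n\ge1/\eps$. With probability at least $1-(2T)^{2L}2^{-n}$, every
admissible $\vs$ has $|\set{L}(\vs)|<L$.
\end{lemma}
\begin{proof}
Condition on all $\vX_t$ and $\vV_t$. The $\vW_j$ remain independent and
uniform. Suppose $|\set{L}(\vs)|\ge L$, and take $\vs'$ in the net of
Fact~\ref{fact:net} with $\|\vs-\vs'\|\le\eps$. Then $L$ of the $\vW_j$
lie in $\bigcup_t\set{B}_n(\alpha\vY_t(\vs'),r+\eps)$. For fixed $\vs'$,
each $\vW_j$ lies there with probability at most $T(r+2\eps)^n$, by
Fact~\ref{fact:cap}. A union bound over $\vs'$ and the $L$ indices gives
probability at most
\begin{align*}
(3/\eps)^n\big(mT(r+2\eps)^n\big)^L
&\le(3/\eps)^n(4T^2\theta^n)^L\\
&\le(2T)^{2L}2^{-n}.\qedhere
\end{align*}
\end{proof}

Let $\set{A}$ be the event that $\|\vV_t\|^2\le\nu+\eps$ for all $t$, and
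that any two of the $2T$ vectors $\vX_1,\vV_1,\dots,\vX_T,\vV_T$ have
inner product at most $\eps^2/2$ in absolute value. These vectors are
independent and centered, with covariance $I_n/n$ or $\nu I_n/n$. So each
such inner product has second moment at most $(1+\nu)^2/n$. Also
$\|\vV_t\|^2$ has mean $\nu$ and variance $2\nu^2/n$. By Chebyshev's
inequality,
\begin{equation}\label{eq:cheb}
\Pr[\bar{\set{A}}]=O(T^2/n).
\end{equation}
The next lemma is deterministic.

\begin{lemma}[Few Failures]\label{lem:few}
If $\set{A}$ holds, $\vs$ is admissible and $|\set{L}(\vs)|<L$, then
$F(\vs)\le K\triangleq2L(1+\nu)/\eps^2$.
\end{lemma}
\begin{proof}
Say that a vector $\vw$ with $\|\vw\|\le1$ {\it hits} $t$ if
$\ip{\vw}{\vZ_t}>\eps$ for some $\vZ_t\in\{\pm\vX_t,\pm\vV_t\}$. If $\vw$
hits $k$ indices, add up one such $\vZ_t$ for each of them.
Cauchy--Schwarz and $\set{A}$ give
\[
k^2\eps^2\le\Big\|\sum\vZ_t\Big\|^2\le k(1+\nu)+k^2\eps^2/2,
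\]
so $k\le2(1+\nu)/\eps^2$. Therefore $\vs$ and the $\vW_j$ with
$j\in\set{L}(\vs)$, at most $L$ vectors in all, together hit at most $K$
indices.

We show that no other index $t$ fails. Write $\vY=\vY_t(\vs)$. The three
inner products among $\vX_t$, $\vV_t$ and $\vs$ are at most $\eps$ in
absolute value, so
\[
\ip{\vX_t}{\vY}\ge1-2\eps,\qquad\|\vY\|^2\le1/\alpha+7\eps.
\]
If $j\in\set{L}(\vs)$, then $\vW_j$ does not hit $t$, and
by~\eqref{eq:eps}
\begin{equation}\label{eq:inlist}
\ip{\vW_j}{\vY}\le2\eps+\rho<1-2\eps.
\end{equation}
If $j\notin\set{L}(\vs)$, then
\begin{align*}
2\alpha\ip{\vW_j}{\vY}&=1+\alpha^2\|\vY\|^2-\|\vW_j-\alpha\vY\|^2\\
&<1+\alpha+7\eps-r^2=2\alpha-4\eps,
\end{align*}
and again $\ip{\vW_j}{\vY}<1-2\eps$.
\end{proof}

\emph{Expurgation.} We always have $F(\vs)\le T$. So~\eqref{eq:count} and
the two lemmas show that, for $n\ge1/\eps$ and every row $i$, the mean of
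$\sup_{\vs}\bar e(\vs,i)$ is at most
\begin{equation}\label{eq:eta}
\eta\triangleq\frac KT+\Pr[\bar{\set{A}}]+(2T)^{2L}2^{-n}.
\end{equation}
Choose a table for which the average of $\sup_{\vs}\bar e(\vs,i)$ over
the $2M$ rows is at most $\eta$, and keep its best $M$ rows. The
resulting code has $\sup_{\vs}e_{\max}(\vs)\le2\eta$. With
$T=\lceil n^{1/3}\rceil$, \eqref{eq:cheb} gives $\eta\to0$. Thus $R$ is
achievable.\hfill$\square$

\begin{remark}
On $\set{A}$, the bound~\eqref{eq:inlist} also holds with $\vW_j$
replaced by any $\vX_{t'}$, $t'\ne t$. The proof is therefore unchanged
if Bob must recover the column as well as the row. The $MT$ surviving
codewords then form a deterministic code with average error at most
$2\eta$ for every admissible $\vs$. For $P>\Lambda$ this is the
achievability part of the theorem of Csisz\'ar and Narayan~\cite{CN}.
\end{remark}

\subsection{Converse proof of Theorem~\ref{thm:main}}\label{sec:conv}
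We return to the original scale. Suppose first that $P\le\Lambda$, and
take any code with $M\ge2$. Let $\vX$ and $\vX'$ be independent copies of
$\Psi(1)$ and $\Psi(2)$. Both are admissible jamming vectors. With
$\vY=\vX+\vX'+\vV$,
\begin{multline*}
\Ex[e(\vX',1)]+\Ex[e(\vX,2)]\\
=\Pr[\phi(\vY)\ne1]+\Pr[\phi(\vY)\ne2]\ge1.
\end{multline*}
Hence $\sup_{\vs}e_{\max}(\vs)\ge1/2$, and $C=0$.

Now let $P$ and $\Lambda$ be arbitrary, and take a sequence of codes
achieving a rate $R$. Fix $0<\gamma<1$. Send a uniform message $J$ as
$\vX=\Psi(J)$, and jam with an independent
$\vect{S}\sim N(0,\gamma\Lambda I_n)$. By the law of large numbers, the
error probability $p_n$ satisfies
\[
p_n\le\sup_{\vs}e_{\max}(\vs)+\Pr[\|\vect{S}\|^2>n\Lambda]\to0.
\]
Let $\tau=\gamma\Lambda+\sigma^2>0$. The output $\vY=\vX+\vect{S}+\vV$
has $\Ex\|\vY\|^2\le n(P+\tau)$, so its differential entropy is at most
$\frac n2\log(2\pi e(P+\tau))$, by the Gaussian maximum entropy
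bound~\cite{CT}. Fano's inequality and data processing~\cite{CT} give
\begin{align*}
(1-p_n)nR-\log2&\le I(J;\vY)\le I(\vX;\vY)\\
&=h(\vY)-h(\vect{S}+\vV)\\
&\le\frac n2\log\Big(1+\frac P\tau\Big).
\end{align*}
Divide by $n$, let $n\to\infty$, and then let $\gamma\to1$. This gives
$R\le C_0$.\hfill$\square$

\appendix

\begin{proof}[Proof of Fact~\ref{fact:cap}]
Let the ball be $\set{B}_n(\vect{c},a)$ and the probability be $p$.
Consider the points $\lambda\vw$, where $\vw$ is a unit vector in this
ball and $1\le\lambda\le1+1/n$. Relative to the unit ball they have
volume $p\,((1+1/n)^n-1)\ge p$. They all lie in
$\set{B}_n(\vect{c},a+1/n)$, whose relative volume is $(a+1/n)^n$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:net}]
Take a maximal subset of $\set{B}_n(0,1)$ with pairwise distances greater
than $\eps$. It is a net by maximality. The balls of radius $\eps/2$
about its points are disjoint and lie in $\set{B}_n(0,3/2)$, so there are
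at most $(3/\eps)^n$ of them.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quant}]
We work in the setting of Section~\ref{sec:ach} and only
sharpen~\eqref{eq:cheb}. If $\nu=0$, the $\vV_t$ vanish and can be
ignored. Otherwise, the Chernoff bound for a chi-squared variable gives,
with $u=\eps/\nu$,
\[
\Pr[\|\vV_t\|^2>\nu+\eps]\le\big((1+u)e^{-u}\big)^{n/2}.
\]
If $\set{A}$ fails although every $\|\vV_t\|^2\le\nu+\eps$, then the
directions $\vect{U},\vect{U}'$ of some two of the $2T$ vectors satisfy
$|\ip{\vect{U}}{\vect{U}'}|>\beta\triangleq\eps^2/(2+2\nu)$. This places
$\vect{U}$ within distance $\sqrt{1-\beta^2}$ of $\beta\vect{U}'$ or of
$-\beta\vect{U}'$. For a given pair the directions are independent and
uniform, so by Fact~\ref{fact:cap} this has probability at most
$2(\sqrt{1-\beta^2}+1/n)^n$.

There are $T+\binom{2T}{2}=2T^2$ such events. Hence
$\Pr[\bar{\set{A}}]\le2T^2e^{-bn}$ for some $b>0$ and all large $n$,
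uniformly in $T$. Put $c=\min\{b/4,(\log2)/(2L+2)\}$. For large $n$ and
all $T\le e^{cn}$, each of the last two terms of~\eqref{eq:eta} is at
most $1/T$. So $2\eta\le K'/T$ with $K'=2K+4$.
\end{proof}

\end{document}
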